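\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheoremstyle{strong}{6pt}{6pt}{\bfseries}{}{\bfseries}{.}{ }{}
\theoremstyle{strong}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corol}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\icx}{\leq_{\mathrm{icx}}}

\title[Insensitive bounds for Processor Sharing with batches]{Insensitive bounds for the sojourn time of a batch in a multi-core Processor Sharing queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a Processor Sharing queue with $c$ cores, fed by a Poisson flow of independent and identically distributed batches with offered load $a<c$. Within a batch, service times may have any joint distribution and jobs may be subject to precedence constraints. Let $\Omega$ be the stationary sojourn time of a batch, and $D$ the time it would take if each of its active jobs had a core of its own.

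Batch arrivals destroy the insensitivity of Processor Sharing. We show that it survives as an inequality. If no batch ever has more than $b$ active jobs, then $\Omega/D$ is dominated, in the increasing convex order, by the slowdown factor of an Erlang delay system with $c/b$ servers. In particular, for every batch and every $\varepsilon>0$,
$$
\E(\Omega)\leq D\Bigl(1+\frac{b}{c-a}\Bigr),\qquad
\PP\bigl(\Omega\geq(1+\varepsilon)D\bigr)\leq\exp\Bigl(1-\varepsilon\,\frac{c-a}{b}\Bigr).
$$

More generally, suppose that only the load carried by each batch size is known, with no bound on the size. We determine the exact worst case for the mean of $\Omega$ relative to that of $D$, for each size, and for the number of active jobs in the increasing convex order. It is approached when the jobs of a batch are equal and larger batches are much longer than smaller ones. The Erlang system with $c$ servers gives a lower bound for both quantities.
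\end{abstract}

\maketitle

\section{Introduction}

\subsection{The queuing model}
A request submitted to a Cloud platform is usually cut into jobs which run concurrently, and it is completed when the last of them is. Guillemin, Quintuna Rodriguez, Simonian and Nasri \cite{GQSN20} proposed to dimension such platforms from the distribution of this completion time, the sojourn time $\Omega$ of a batch. To compute it, they merge all cores into one Processor Sharing (PS) server, and take exponential service times and geometric batch sizes. The tail of $\Omega$ in that model is obtained in \cite{GSNQ21}.

On an actual platform a job can use only one core, and the service times within a request are neither exponential nor independent. Their distribution is seldom known. With single arrivals this matters little, because the PS queue is insensitive: its occupancy and its mean slowdown depend on the load alone \cite{COH79}. With batch arrivals this property is lost. We ask what can still be guaranteed about $\Omega$ from the load.

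The system has $c\geq1$ cores, and batches arrive as a Poisson process with rate $\lambda$. A batch is a finite set of jobs with positive service times, possibly with precedence constraints. A job is \emph{active} when it is unfinished and its predecessors are finished. When $z$ jobs are active, each is served at rate $1/\phi(z)$, where
$$
\phi(z)=\max(1,z/c).
$$

All active jobs progress at the same speed. A batch therefore matters only through its \emph{profile} $n$, where $n(t)$ is the number of its jobs that would be active at time $t$ if each were served at unit rate. Formally, a profile is a right-continuous integer-valued function with finitely many jumps, positive on some interval $[0,D)$ and zero afterwards. We call $D$ the \emph{span} and $X=\int n$ the \emph{work} of the batch. Each batch also carries an integer $B\geq\max n$, its \emph{width}. For an ordinary batch of $B$ jobs with service times $S_1,\dots,S_B$, the width is the size and
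$$
n(t)=\sum_{i=1}^B\one_{\{S_i>t\}},\qquad D=\max_i S_i,\qquad X=\sum_i S_i .
$$

The pairs $(B,n)$ are independent and identically distributed, and independent of the arrival instants. The load carried by width $k$ is $a_k=\lambda\,\E(X;B=k)$. We write $\bar a_k=a_1+\dots+a_k$ and assume only that
\begin{equation}
a=\sum_{k\geq1}a_k<c,\qquad\text{that is,}\quad\varrho=a/c<1.
\label{stab}
\end{equation}
We denote by $Q$ the stationary number of active jobs, and by $\Omega_n$ the sojourn time of a batch with a given profile $n$ which joins the stationary queue. The model of \cite{GQSN20} is the case of ordinary batches with $c=1$, geometric $B$ and independent exponential $S_i$.

For one server and independent service times, the mean sojourn time of a job solves an integral equation \cite{KMR71}, which is analyzed and bounded in \cite{AAB05}. Fork-join programs with exponential jobs on a multiprocessor are studied in \cite{TRS90}. The results closest to ours are the insensitive moment bounds for \emph{single} arrivals, due to Cheung, van den Berg and Boucherie \cite{CBB06} for one server and to Brandt and Brandt \cite{BB10} for state-dependent PS. They correspond to $b=1$ below, where the queue itself is insensitive. Bonald and Prouti\`ere \cite{BP04} bound monotonic PS networks by insensitive ones. Bonald and Roberts \cite{BR12} bound the congestion probability of a link by the Erlang C formula under balanced fairness, which is insensitive by design. Finally, batches of equal jobs on one server form a discriminatory PS queue (see \cite{AAB07} for a survey), and the separation of time scales in our extremal example was studied for that queue in \cite{KNB05}.

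\subsection{Contribution of the paper}
For non-negative variables, $Y\icx Y'$ means that $\E f(Y)\leq\E f(Y')$ for all non-decreasing convex $f\geq0$. It suffices to check this for $f(x)=(x-s)^+$, $s\geq0$. For real $m>\alpha>0$, let $N_{m,\alpha}$ have the Erlang distribution, defined by
$$
\PP(N_{m,\alpha}=j)=\frac{\alpha}{\min(j,m)}\,\PP(N_{m,\alpha}=j-1),\qquad j\geq1.
$$
For integer $m$ this is the occupancy of the $M/M/m$ queue with offered load $\alpha$, and $\mathsf{C}(m,\alpha)=\PP(N_{m,\alpha}\geq m)$ is the Erlang C formula. Under condition (\ref{stab}), we prove the following.

\textbf{A)} If all widths are at most $b$ and $m=c/b$, then for every profile $n\leq b$
\begin{equation}
\frac{\Omega_n}{D}\icx\max\Bigl(1,\frac{N_{m,a/b}+1}{m}\Bigr).
\label{introA}
\end{equation}
This bound cannot be improved. It shows that $(b/\varepsilon)\log(e/p)$ spare cores keep $\Omega_n$ below $(1+\varepsilon)D$ with probability at least $1-p$, whatever the load and the service times (Corollary \ref{CorErlang}).

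\textbf{B)} For arbitrary widths, we construct explicit variables $Z^{(w)}$, $w\geq0$, which depend only on $c$ and $(a_k)$. They satisfy
\begin{equation}
Q\icx Z^{(0)},\qquad\frac{\Omega_n}{D}\icx\phi\bigl(w+Z^{(w)}\bigr)\quad\text{if } n\leq w
\label{introB}
\end{equation}
(Theorem \ref{ThUpper}). The first bound is the exact worst case. So is the mean of the second, for every width that carries load (Theorem \ref{ThSharp}). When $w\geq c$, which is always so in the single-server model of \cite{GQSN20}, this mean equals
$$
\frac{w}{c-a}+\sum_{j\geq w}\Bigl(\frac1{c-a}-\frac1{c-\bar a_j}\Bigr).
$$

\textbf{C)} Single arrivals are the best case for the occupancy and for the mean slowdown (Theorem \ref{ThLower}). Hence, when widths are at most $b$ and $b$ divides $c$, the mean sojourn time lies between two Erlang formulas:
$$
1+\frac{\mathsf{C}(c,a)}{c-a}\;\leq\;\frac{\E(\Omega_n)}{D}\;\leq\;1+\frac{b\,\mathsf{C}(c/b,a/b)}{c-a}.
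$$

\textbf{D)} Suppose that each batch may keep at most $\lceil c-a\rceil$ jobs active. Then a batch of any size, with work $X$ and critical path length $D^*$, has mean sojourn time at most $2\bigl(D^*+X/(c-a)\bigr)$ (Corollary \ref{CorGraham}). This is a queuing form of Graham's bound \cite{GRA69}, with the spare capacity in place of the number of processors.

The proof starts from the time change that relates PS queues to branching processes \cite{GRI92}. With several cores it yields a non-linear Hawkes process \cite{BM96} (Section \ref{SecTime}). That process preserves directional convexity, in the sense of \cite{MS93}, and we show that a suitable normalization does too (Section \ref{SecCone}). The normalization is what brings us back to real time. The main step is to exhibit an explicit random state which the dynamics can only decrease in the directionally convex order (Section \ref{SecExt}). The bounds follow in Section \ref{SecMain}.

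\section{The queue in virtual time}
\label{SecTime}

Let $\G$ be the set of right-continuous functions $g:\mathbb{R}^+\to\mathbb{N}=\{0,1,\dots\}$ with finitely many jumps and bounded support, ordered pointwise. Write $\|g\|=\max g$ and $\theta_tg=g(t+\cdot)$. For a function $f$ on $\mathbb{N}$, we abbreviate $f(g(0))$ to $f(g)$. Define the measures
$$
\Lambda_k=\lambda\,\PP(n\in\cdot\,,B=k),\qquad\Lambda=\sum_k\Lambda_k .
$$

A batch whose profile has been executed up to $t$ has remaining profile $\theta_tn$. The state of the queue is the sum $g\in\G$ of the remaining profiles, and $g(0)$ is the number of active jobs. \emph{Virtual time} is the clock that runs at speed $1/\phi(g)$. On this clock the state moves along the shift $\theta_t$, and jumps from $g$ to $g+n$ at rate $\phi(g)\Lambda(\dd n)$.

For $w\in\mathbb{N}$, the \emph{$w$-process} is defined in the same way with the rate $\phi(w+g(0))\Lambda(\dd n)$. It describes the queue with $w$ additional permanent jobs. We denote its semigroup by $P^w_t$, and put $P_t=P^0_t$.

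All these processes can be built from one Poisson process of points $(t,y,k,n)$, with intensity $\dd t\,\dd y\,\Lambda_k(\dd n)$ on $t,y>0$. A point is retained when $y\leq\phi(w+g_{t-}(0))$. Since $\phi$ is non-decreasing, the set of retained points grows with the initial state, with $w$, and when points are added. We refer to this as \emph{monotonicity}.

\begin{lemma}
\label{LemTime}
A) The $w$-process has finitely many jumps in bounded time. From any initial state, the law of the $0$-process converges in total variation to a law $\mu$ with $\mu(\phi)<\infty$. For non-decreasing $F\geq0$, $P_tF(0)$ increases to $\mu(F)$.

B) In real time, the queue is regenerative with finite mean cycle length. Its stationary state $G$ satisfies
\begin{equation}
\E H(G)=\frac{\mu(\phi H)}{\mu(\phi)},\qquad H\geq0.
\label{Palm}
\end{equation}

C) Let $g^w_t$ be the $w$-process started from $G$. If the profile $n\leq w$ has span $D$, there is a coupling such that
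\begin{equation}
\int_0^D\phi\bigl(1+g^1_t(0)\bigr)\,\dd t\;\leq\;\Omega_n\;\leq\;\int_0^D\phi\bigl(w+g^w_t(0)\bigr)\,\dd t.
\label{Sojourn}
\end{equation}
\end{lemma}

\noindent
The proof is given in Appendix \ref{AppTime}.

\section{A cone of convex functionals}
\label{SecCone}

In this section the widths are bounded by some integer $L$. We fix $w\in\mathbb{N}$ and write $\psi=\phi(w+\cdot)$. For a measurable function $F$ on $\G$, set
\begin{align*}
|F|_r&=\sup_g|F(g)|\,(1+\|g\|)^{-r},\\
\A F(g)&=\int[F(g+n)-F(g)]\,\Lambda(\dd n),\\
\Delta F(g;p,p')&=F(g+p+p')-F(g+p)-F(g+p')+F(g).
\end{align*}
Let $\CC$ be the cone of non-decreasing $F$ such that $\Delta F\geq0$ on $\G^3$ and $|F|_r<\infty$ for some integer $r$. The condition $\Delta F\geq 0$ says that the increment $F(g+p)-F(g)$ is non-decreasing in $g$.

The cone contains $g\mapsto f(g(0))$ for every non-decreasing convex $f$ of polynomial growth, and in particular $\psi$. The product of two non-negative elements $F,H$ of $\CC$ belongs to $\CC$, since its increment is
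$$
[F(g+p)-F(g)]\,H(g+p)+F(g)\,[H(g+p)-H(g)].
$$
Below, $C$ denotes constants which may depend on the model, on $w$ and $r$, and on a finite time horizon.

\begin{lemma}
\label{LemDuh}
Let $|F|_r<\infty$, and let $\nu_t$ be the number of jumps of the $w$-process in $[0,t]$.

A) We have $|P^w_tF|_r\leq C|F|_r$ for $t\leq T$. For $\delta\leq1$, we have $\E_g(\nu_\delta)\leq C\delta(1+\|g\|)$ and
$$
\E_g\bigl(|F(g_\delta)|+|F(\theta_\delta g)|\,;\,\nu_\delta\geq2\bigr)\leq C|F|_r\,\delta^2(1+\|g\|)^{r+2}.
$$

B) Let $(x_t)$ start from a given $x_0\in\G$, move along the shift, and jump by $n$ with stochastic intensity $\beta_t\Lambda(\dd n)$, where $0\leq\beta_t\leq\psi(x_t)$. Then
\begin{equation}
P^w_TF(x_0)=\E\Bigl[F(x_T)+\int_0^T(\psi(x_t)-\beta_t)\,\A P^w_{T-t}F(x_t)\,\dd t\Bigr].
\label{Duh}
\end{equation}
\end{lemma}

\noindent
The proof is given in Appendix \ref{AppDuh}.

Real-time averages are ratios, by (\ref{Palm}), so separate upper bounds on $\mu(\phi H)$ and $\mu(\phi)$ would be of no use. Part B of the next proposition overcomes this. Its normalization is borrowed from relative value iteration in dynamic programming.

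\begin{prop}
\label{PropCone}
A) $P^w_T$ maps $\CC$ into $\CC$.

B) Let $K\in\CC$ with $K(0)=0$. There is a locally bounded function $\gamma\geq0$ such that, for all $T\geq0$,
\begin{equation}
u_T=P_TK-\int_0^T\gamma_s\,P_{T-s}\phi\,\dd s
\label{defu}
\end{equation}
belongs to $\CC$ and satisfies $u_T(0)=0$.
\end{prop}

\begin{proof}
Let three components $g_t,p_t,p'_t$ move along the shift and receive new profiles at the respective rates
$$
\psi(g_t),\qquad\psi(g_t+p_t)-\psi(g_t),\qquad\psi(g_t+p'_t)-\psi(g_t),
$$
each multiplied by $\Lambda(\dd n)$. Then $g_t$, $g_t+p_t$ and $g_t+p'_t$ are $w$-processes. The sum $x_t=g_t+p_t+p'_t$ has rate $\psi(x_t)-\kappa_t$, where $\kappa_t=\Delta\psi(g_t;p_t,p'_t)$. Since $\phi(z)=z/c+(1-z/c)^+$, we have $0\leq\kappa_t\leq1$.

\textbf{A)} Let $F\in\CC$. By monotonicity $P^w_tF$ is non-decreasing, so $\A P^w_tF\geq0$. Applying (\ref{Duh}) to $x_t$ gives
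$$
\Delta P^w_TF(g_0;p_0,p'_0)=\E\Bigl[\Delta F(g_T;p_T,p'_T)+\int_0^T\kappa_t\,\A P^w_{T-t}F(x_t)\,\dd t\Bigr]\geq0.
$$

\textbf{B)} Take $w=0$. Let $\gamma$ be the locally bounded solution of the Volterra equation
$$
\gamma_T=\A P_TK(0)-\int_0^T\gamma_s\,\A P_{T-s}\phi(0)\,\dd s,
$$
which says that $\gamma_T=\A u_T(0)$. Put
\begin{equation}
\Theta_s(x)=\A u_s(x)-\gamma_s=\int\Delta u_s(0;x,n)\,\Lambda(\dd n).
\label{Theta}
\end{equation}
Apply (\ref{Duh}) to each term of (\ref{defu}) and use Fubini's theorem. For any process $(x_t)$ as in Lemma \ref{LemDuh}.B, we get
\begin{equation}
u_T(x_0)=\E\Bigl[K(x_T)-\int_0^T\gamma_{T-t}\,\beta_t\,\dd t+\int_0^T(\phi(x_t)-\beta_t)\,\Theta_{T-t}(x_t)\,\dd t\Bigr].
\label{Duhu}
\end{equation}
Write (\ref{Duhu}) for the four processes above and take the alternating sum. The terms in $\gamma\beta$ cancel, and $\Delta K\geq0$, so that
\begin{equation}
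\Delta u_T(g_0;p_0,p'_0)\geq\E\int_0^T\kappa_t\,\Theta_{T-t}(x_t)\,\dd t.
\label{boot}
\end{equation}

We next check that $\Theta_s(x)\geq-C$ for all $x$ and all $s\leq T$. The component $p_t$ jumps at total rate at most $\lambda\|p_t\|$, and each jump adds at most $L$ to its norm. Hence $\E\|p_t\|\leq\|p_0\|e^{\lambda Lt}$, which gives $0\leq\A P_t\phi\leq\lambda Le^{\lambda Lt}$ on $\G$. As $\A P_sK\geq0$ and $\gamma$ is locally bounded, the claim follows.

Suppose now that $\Theta_s\geq-C(\lambda s)^j/j!$ for $s\leq T$. Then (\ref{boot}), (\ref{Theta}) and $0\leq\kappa_t\leq1$ give the same bound with $j+1$ in place of $j$. Letting $j\to\infty$ shows that $\Theta_s\geq0$, and so $\Delta u_T\geq0$.

Finally, (\ref{Duhu}) with $\beta=0$ reads
$$
u_T(g)=K(\theta_Tg)+\int_0^T\phi(g(t))\,\Theta_{T-t}(\theta_tg)\,\dd t.
$$
Thus $u_T\geq0$, and $u_T(0)=0$ because $\Theta_s(0)=0$. It follows that
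$$
u_T(g+p)-u_T(g)\geq u_T(p)-u_T(0)\geq0 .
$$
So $u_T\in\CC$ and $\gamma_T=\A u_T(0)\geq0$.
\end{proof}

\section{The extremal distribution}
\label{SecExt}

\subsection{A cascade of birth and death laws}
Put $\phi_0=\phi$. For $k\geq1$ and $y\in\mathbb{N}$, define a probability distribution $\pi_k(y;\cdot)$ on $\mathbb{N}$ and a number $\phi_k(y)$ by
\begin{equation}
\begin{split}
\pi_k(y;j)&\propto\frac{(a_k/k)^j}{j!}\prod_{i=0}^{j-1}\phi_{k-1}(y+ki),\\
\phi_k(y)&=\sum_{j\geq0}\pi_k(y;j)\,\phi_{k-1}(y+kj).
\end{split}
\label{defpi}
\end{equation}
If $a_k=0$, then $\pi_k(y;\cdot)$ is the unit mass at $0$.

\begin{lemma}
\label{LemPi}
These definitions are meaningful. The function $\phi_k\geq\phi_{k-1}$ is non-decreasing, and $\pi_k(y;\cdot)$ increases stochastically with $y$. For $y\geq c$ we have $\phi_k(y)=y/(c-\bar a_k)$, and $\pi_k(y;\cdot)$ is negative binomial with shape $y/k$ and ratio $\xi_k=a_k/(c-\bar a_{k-1})<1$. Moreover,
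\begin{align}
\frac{a_k}{k}\,\phi_{k-1}(y+kj)\,\pi_k(y;j)&=(j+1)\,\pi_k(y;j+1),
\label{id1}\\
\phi_{k-1}(y+kj)\,\pi_k(y;j)&=\phi_k(y)\,\pi_k(y+k;j).
\label{id2}
\end{align}
\end{lemma}

\begin{proof}
We argue by induction on $k$. The ratio of consecutive weights in (\ref{defpi}) is $(a_k/k)\phi_{k-1}(y+kj)/(j+1)$. It tends to $\xi_k$ as $j\to\infty$ and is non-decreasing in $y$. This gives summability, (\ref{id1}) and the monotonicity statements.

For $y\geq c$ the weights are $\xi_k^j\binom{y/k+j-1}{j}$. The mean of $y+kj$ is then $y/(1-\xi_k)$, which gives $\phi_k(y)$. The two sides of (\ref{id2}) are proportional as functions of $j$ and have the same sum.
\end{proof}

Fix $L\geq1$ and integers $0\leq d_0\leq d_1\leq\dots\leq d_L$. The \emph{cascade with offsets $(d_k)$} is the random vector $\NN=(N_1,\dots,N_L)$ obtained as follows. Start from $z_{L+1}=0$. For $k=L,\dots,1$ in turn,
\begin{equation}
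\text{draw }N_k\text{ from }\pi_k(z_{k+1}+d_k;\cdot),\quad\text{and set }z_k=z_{k+1}+kN_k.
\label{cascade}
\end{equation}
One may think of $N_k$ as a number of batches of width $k$, which regard the wider batches as frozen and the narrower ones as being in equilibrium. By Lemma \ref{LemPi}, $z_1$ has moments of all orders and $\NN$ increases stochastically with the offsets. If $d_0=\dots=d_k=d$, then (\ref{defpi}) gives
\begin{equation}
\E\bigl(\phi(d+z_1)\,\big|\,N_{k+1},\dots,N_L\bigr)=\phi_k(d+z_{k+1}).
\label{tower}
\end{equation}

Two choices of offsets play a special role. We write $\NN^*_L$ for the cascade with $d_k=0$, and $\NN^{(w)}_L$ for the cascade with
$$
d_k=\max(w,k),\qquad 0\leq k\leq L.
$$
The corresponding values of $z_1$ are denoted by $Z^*_L$ and $Z^{(w)}_L$. Applying (\ref{id2}) for $k=1,\dots,L$ in turn shows that, for any $\chi\geq0$,
\begin{equation}
\E\bigl[\phi(Z^*_L)\,\chi(\NN^*_L)\bigr]=\phi_L(0)\,\E\chi\bigl(\NN^{(0)}_L\bigr).
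\label{bias}
\end{equation}

Passing from $L$ to $L+1$ adds a top level. This can only increase the lower levels, and it leaves them unchanged when $N_{L+1}=0$. For $\NN^{(w)}_{L+1}$ with $L\geq\max(c,w)$, that event has probability $1-\xi_{L+1}$, and $\sum_k\xi_k<\infty$. Hence $\NN^{(w)}_L$ increases stochastically and converges in total variation to a finitely supported sequence $\NN^{(w)}$. The variables announced in (\ref{introB}) are
\begin{equation}
Z^{(w)}=\sum_{k\geq1}k\,N^{(w)}_k .
\label{defZ}
\end{equation}

The ordering of the levels by width is used in the next lemma. We denote the $k$-th unit vector by $e_k$.

\begin{lemma}
\label{LemMecke}
For any cascade, any $k\leq L$ and any non-decreasing $\chi\geq0$,
\begin{equation}
\frac{a_k}{k}\,\E\bigl[\phi(d_0+z_1)\,\chi(\NN)\bigr]\leq\E\bigl[N_k\,\chi(\NN-e_k)\bigr].
\label{Mecke}
\end{equation}
\end{lemma}

\begin{proof}
Let $\E_{k,y}$ refer to the law of $(N_1,\dots,N_k)$ when (\ref{cascade}) is started from $z_{k+1}=y$. This law increases stochastically with $y$. We claim that, for non-decreasing $\chi\geq0$ on $\mathbb{N}^k$,
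\begin{equation}
\E_{k,y}\bigl[\phi(d_0+z_1)\,\chi\bigr]\leq\phi_k(y+d_k)\,\E_{k,y+k}[\chi].
\label{ind}
\end{equation}
For $k=0$ this is an equality. Assume it for $k-1$ and condition on $N_k=j$. Since $d_{k-1}\leq d_k$ and $k-1\leq k$, the left-hand side of (\ref{ind}) is at most
$$
\Xi=\sum_{j\geq0}\pi_k(y+d_k;j)\,\phi_{k-1}(y+d_k+kj)\,\E_{k-1,\,y+kj+k}\bigl[\chi(\cdot,j)\bigr].
$$
By (\ref{id2}), $\Xi$ equals the right-hand side of (\ref{ind}), which completes the induction.

By (\ref{id1}), we also have $(a_k/k)\,\Xi=\E_{k,y}[N_k\,\chi(\NN-e_k)]$. Conditioning on $N_{k+1},\dots,N_L$ now gives (\ref{Mecke}).
\end{proof}

\subsection{A state that the dynamics can only decrease}
We again assume that $B\leq L$. The mean profile of width $k$ is
$$
h_k(x)=\int n(x)\,\Lambda_k(\dd n),\qquad\text{so that}\quad\int_0^\infty h_k(x)\,\dd x=a_k .
$$
With a cascade $\NN$ we associate the random state
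\begin{equation}
\Gamma=\sum_{k=1}^L\sum_{i=1}^{N_k}k\,\one_{[0,R_{k,i})},
\label{defGamma}
\end{equation}
where the $R_{k,i}$ have density $h_k/a_k$ and are independent of each other and of $\NN$. The function $\Gamma$ is non-increasing and $\Gamma(0)=z_1$. We write $\Gamma^*$ and $\Gamma^{(w)}$ for the states built from $\NN^*_L$ and $\NN^{(w)}_L$.

The functions $h_k$ need not be monotone, so $\Gamma$ need not be the stationary state of any queue. It can nevertheless be compared with our queue, because the effect of any profile is bounded by that of rectangles. For $F\in\CC$ and $\delta>0$, put
$$
V_k(g;x)=F\bigl(g+k\one_{[0,x)}\bigr)-F\bigl(g+k\one_{[0,(x-\delta)^+)}\bigr).
$$
This quantity is non-negative and non-decreasing in $g$.

\begin{lemma}
\label{LemRect}
For every $g\in\G$ and every profile $n\leq k$,
$$
\int_0^\infty n(x)V_1(g;x)\,\dd x\leq\int_0^\delta\bigl[F(g+\theta_sn)-F(g)\bigr]\dd s\leq\frac1k\int_0^\infty n(x)V_k(g;x)\,\dd x.
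$$
\end{lemma}

\begin{proof}
Let $n$ take the value $v_j\in\{1,\dots,k\}$ on $I_j=[x_{j-1},x_j)$, where $0=x_0<x_1<\dots<x_J=D$. Put $\Phi(x)=F(g+k\one_{[0,x^+)})$ and $g_j=g+k\one_{[0,x_{j-1})}$.

We add the pieces $v_j\one_{I_j}$ to $g$ from left to right. Increments of $F$ are non-decreasing, and $v\mapsto F(g_j+v\one_{I_j})$ is convex on $\mathbb{N}$. Therefore
$$
F(g+n)-F(g)\leq\sum_j\bigl[F(g_j+v_j\one_{I_j})-F(g_j)\bigr]\leq\sum_j\frac{v_j}{k}\bigl[\Phi(x_j)-\Phi(x_{j-1})\bigr].
$$
The same bound holds for $\theta_sn$, with $x_j-s$ in place of $x_j$. The upper bound follows from the identity
$$
\int_0^\delta\bigl[\Phi(x_j-s)-\Phi(x_{j-1}-s)\bigr]\dd s=\int_{I_j}\bigl[\Phi(x)-\Phi(x-\delta)\bigr]\dd x.
$$
For the lower bound, replace $k$ by $1$ in $\Phi$ and $g_j$. Since $v_j\geq1$, both inequalities are then reversed.
\end{proof}

\begin{prop}
\label{PropSuper}
Let $\Gamma$ be built from a cascade with offsets $(d_k)$, and let $F\in\CC$. For $\delta\leq1$,
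\begin{equation}
\E\,P^{d_0}_\delta F(\Gamma)\leq\E F(\Gamma)+C|F|_r\,\delta^2,
\label{step}
\end{equation}
where $C$ does not depend on $F$ or $\delta$. Consequently,
\begin{equation}
\E\,P^{d_0}_tF(\Gamma)\leq\E F(\Gamma),\qquad t\geq0.
\label{super}
\end{equation}
\end{prop}

\begin{proof}
Write $\psi=\phi(d_0+\cdot)$ and
\begin{equation}
W_\delta(g)=\int\Lambda(\dd n)\int_0^\delta\bigl[F(g+\theta_sn)-F(g)\bigr]\dd s.
\label{defW}
\end{equation}

\textbf{(i)} We first bound the gain due to arrivals. Start the process from a non-increasing $g$. The event that there is exactly one jump in $[0,\delta]$, at time $\delta-s$ and with profile $n$, has density at most $\psi(g)\,\dd s\,\Lambda(\dd n)$. On this event the final state is $\theta_\delta g+\theta_sn$. By Lemma \ref{LemDuh}.A,
\begin{equation}
P^{d_0}_\delta F(g)\leq F(\theta_\delta g)+\psi(g)\,W_\delta(\theta_\delta g)+C|F|_r\,\delta^2(1+\|g\|)^{r+2}.
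\label{gain}
\end{equation}

\textbf{(ii)} We now bound from below the loss due to the shift. We have
$$
\Gamma=\theta_\delta\Gamma+\sum_{k,i}k\,\one_{[(R_{k,i}-\delta)^+,\,R_{k,i})}.
$$
Let $\Gamma_{k,i}$ be $\Gamma$ without its term $(k,i)$. As increments of $F$ are non-decreasing, adding all these pieces increases $F$ by at least the sum of their separate effects:
$$
F(\Gamma)-F(\theta_\delta\Gamma)\geq\sum_{k,i}V_k(\theta_\delta\Gamma_{k,i};R_{k,i}).
$$
For $a_k>0$, put
$$
J_k(g)=\frac1{a_k}\int h_k(x)V_k(g;x)\,\dd x,\qquad\chi_k(\NN)=\E\bigl(J_k(\theta_\delta\Gamma)\,\big|\,\NN\bigr).
$$
The function $\chi_k$ is non-negative and non-decreasing. Taking expectations, and using Lemma \ref{LemMecke} and then Lemma \ref{LemRect}, we obtain
\begin{align*}
\E\bigl[F(\Gamma)-F(\theta_\delta\Gamma)\bigr]&\geq\sum_k\E\bigl[N_k\,\chi_k(\NN-e_k)\bigr]\\
&\geq\E\Bigl[\psi(\Gamma)\sum_k\frac{a_k}{k}J_k(\theta_\delta\Gamma)\Bigr]\geq\E\bigl[\psi(\Gamma)\,W_\delta(\theta_\delta\Gamma)\bigr].
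\end{align*}
Together with (\ref{gain}), this proves (\ref{step}).

\textbf{(iii)} Take $\delta=t/\ell$ and apply (\ref{step}) to the functions $P^{d_0}_{j\delta}F$, $0\leq j<\ell$. They belong to $\CC$ by Proposition \ref{PropCone}.A, and their norms are uniformly bounded. Summing and letting $\ell\to\infty$ gives (\ref{super}).
\end{proof}

\section{The sojourn time of a batch}
\label{SecMain}

\subsection{The upper bound}
We can now prove the main result.

\begin{theorem}
\label{ThUpper}
Assume (\ref{stab}), and let $Z^{(w)}$ be defined by (\ref{defZ}). Then $Q\icx Z^{(0)}$. For every $w\geq1$ and every profile $n\leq w$ with span $D$,
\begin{equation}
\frac{\Omega_n}{D}\icx\phi\bigl(w+Z^{(w)}\bigr).
\label{main}
\end{equation}
\end{theorem}

\begin{proof}
\textbf{A)} Assume first that $B\leq L$. Let $H\in\CC$ and $K=\phi\cdot(H-H(0))$, which belongs to $\CC$. Take $\gamma$ and $u_t$ as in Proposition \ref{PropCone}.B. By (\ref{defu}),
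\begin{equation}
u_{t+\delta}=P_\delta u_t-\int_0^\delta\gamma_{t+s}\,P_{\delta-s}\phi\,\dd s.
\label{recu}
\end{equation}
For non-increasing $g$ and $s\leq\delta$ we have $P_s\phi(g)\geq\phi(g(\delta))$. Applying (\ref{step}) to $u_t\in\CC$ thus gives, for $t\leq T$,
$$
\E u_{t+\delta}(\Gamma^*)\leq\E u_t(\Gamma^*)+C\delta^2-\E\phi(\Gamma^*(\delta))\int_t^{t+\delta}\gamma_s\,\dd s.
$$
Sum over a subdivision of $[0,T]$ and let $\delta\to0$. Since $u_T\geq0$, we get
\begin{equation}
\int_0^T\gamma_s\,\dd s\leq\frac{\E K(\Gamma^*)}{\E\phi(\Gamma^*)}=\E H(\Gamma^{(0)})-H(0),
\label{intgamma}
\end{equation}
where the equality is (\ref{bias}). On the other hand, $u_T(0)=0$ and $P_t\phi(0)$ is non-decreasing in $t$, so that
$$
P_TK(0)=\int_0^T\gamma_s\,P_{T-s}\phi(0)\,\dd s\leq P_T\phi(0)\int_0^T\gamma_s\,\dd s.
$$
Combining the two bounds, we obtain
\begin{equation}
P_T(\phi H)(0)\leq P_T\phi(0)\;\E H(\Gamma^{(0)}),\qquad H\in\CC.
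\label{ratio}
\end{equation}

Let $f(x)=(x-s)^+$. We use (\ref{ratio}) with two functions $H$.
\begin{itemize}
\item For $H(g)=f(g(0))$, we have $\E H(\Gamma^{(0)})=\E f(Z^{(0)}_L)$.
\item For $H=P^w_tF$ with $F(g)=f(\phi(w+g(0)))$, we have $H\in\CC$ by Proposition \ref{PropCone}.A. The state $\Gamma^{(0)}$ is stochastically smaller than $\Gamma^{(w)}$, whose offset $d_0$ is $w$. By (\ref{super}),
$$
\E H(\Gamma^{(0)})\leq\E P^w_tF(\Gamma^{(w)})\leq\E f\bigl(\phi(w+Z^{(w)}_L)\bigr).
$$
\end{itemize}

\textbf{B)} For arbitrary widths, apply part A to the \emph{$L$-truncated} system, in which all batches of width greater than $L$ are deleted. By monotonicity and Lemma \ref{LemTime}.A, the truncated $w$-process lies below the full one. On a bounded time interval the two coincide for all large $L$, almost surely.

Let $L\to\infty$ and then $T\to\infty$ in (\ref{ratio}). We use Fatou's lemma on the left. On the right we use $P_T\phi(0)\leq\mu(\phi)$ and the fact that $Z^{(w)}_L$ is stochastically smaller than $Z^{(w)}$. By (\ref{Palm}), this gives
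$$
\E f(Q)\leq\E f(Z^{(0)}),\qquad\E P^w_tF(G)\leq\E f\bigl(\phi(w+Z^{(w)})\bigr)\quad\text{for all }t\geq0.
$$
Finally, (\ref{Sojourn}) and Jensen's inequality yield
$$
\E f(\Omega_n/D)\leq\frac1D\int_0^D\E P^w_tF(G)\,\dd t,
$$
and (\ref{main}) follows.
\end{proof}

\subsection{Explicit bounds}
Let $\mathcal{E}$ denote an exponential variable with unit mean.

\begin{corol}
\label{CorErlang}
Assume (\ref{stab}) and that all profiles are bounded by $b$. Put $m=c/b$ and $N=N_{m,a/b}$. Then $Q\icx bN$ and, for every profile $n\leq b$,
\begin{equation}
\frac{\Omega_n}{D}\icx\max\Bigl(1,\frac{N+1}{m}\Bigr)\icx1+\frac{b}{c-a}\,\mathcal{E}.
\label{Erlang}
\end{equation}
In particular, for all $\varepsilon>0$,
$$
\E(\Omega_n)\leq D\Bigl(1+\frac b{c-a}\Bigr),\qquad\PP\bigl(\Omega_n\geq(1+\varepsilon)D\bigr)\leq\exp\Bigl(1-\varepsilon\,\frac{c-a}b\Bigr).
$$
If $m$ is an integer, then $\E(\Omega_n)\leq D\bigl(1+b\,\mathsf{C}(m,a/b)/(c-a)\bigr)$.
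\end{corol}

\begin{proof}
Assign the width $b$ to every batch. Then $Z^{(0)}$ and $Z^{(b)}$ are both distributed as $b$ times a variable with law $\pi_b(b;\cdot)$. The consecutive ratios of this law are $(a/b)\phi(bj)/j=(a/b)/\min(j,m)$, so it is the law of $N$. Theorem \ref{ThUpper} gives the bound on $Q$ and the first inequality in (\ref{Erlang}).

The ratios equal $\varrho$ for $j\geq\lceil m\rceil$. Hence $(N+1-m)^+$ is stochastically smaller than a geometric variable $Y\geq1$ with mean $1/(1-\varrho)$. A sum of $Y$ independent copies of $\mathcal{E}$ is distributed as $\mathcal{E}/(1-\varrho)$, and its conditional mean given $Y$ is $Y$. Thus $Y\icx\mathcal{E}/(1-\varrho)$. As $m(1-\varrho)=(c-a)/b$, the second inequality follows.

Put $U=(\Omega_n/D-1)(c-a)/b$, so that $U\icx\mathcal{E}$. For $y\geq1$,
$$
\PP(U\geq y)\leq\E(U-y+1)^+\leq e^{1-y},
$$
and this bound is trivial for $y<1$. Finally, for integer $m$ we have $\E(N+1-m)^+=\mathsf{C}(m,a/b)/(1-\varrho)$.
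\end{proof}

\begin{corol}
\label{CorWide}
Assume (\ref{stab}) and let $w\geq c$. For every profile $n\leq w$,
$$
\frac{\E(\Omega_n)}{D}\leq\E\phi\bigl(w+Z^{(w)}\bigr)=\frac w{c-a}+\sum_{j\geq w}\Bigl(\frac1{c-a}-\frac1{c-\bar a_j}\Bigr).
$$
\end{corol}

\begin{proof}
All offsets are at least $c$, so every level of the cascade is negative binomial. Taking means in (\ref{cascade}) gives
$$
\frac{\E(z_k)}{c-\bar a_{k-1}}=\frac{\E(z_{k+1})}{c-\bar a_k}+\max(w,k)\Bigl(\frac1{c-\bar a_k}-\frac1{c-\bar a_{k-1}}\Bigr).
$$
Sum over $k\leq L$ and let $L\to\infty$. It remains to use $\phi(w+z)=(w+z)/c$ and $\max(w,k)=w+\sum_{j\geq w}\one_{\{k>j\}}$.
\end{proof}

Batches of unbounded size can be brought under Corollary \ref{CorErlang} by a concurrency limit. Give each batch $b$ slots. Whenever one of them is free, activate the first waiting job of that batch, in some fixed order, whose predecessors are finished.

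\begin{corol}
\label{CorGraham}
Assume (\ref{stab}) and give every batch $b=\lceil c-a\rceil$ slots. Consider a batch with work $X$ whose longest chain of jobs has total service time $D^*$. Its mean sojourn time is at most
$$
2\Bigl(D^*+\frac X{c-a}\Bigr).
$$
\end{corol}

\begin{proof}
The profile is now that of a list schedule on $b$ processors, and the load is unchanged. Whenever fewer than $b$ jobs are active, the longest remaining chain shortens at unit rate. This gives Graham's bound $D\leq X/b+(1-1/b)D^*$ \cite{GRA69}. Multiply it by $1+b/(c-a)$ and use $b-1<c-a\leq b$.
\end{proof}

\subsection{Sharpness and lower bound}
The worst case is approached by ordinary batches, without precedence constraints.

\begin{theorem}
\label{ThSharp}
Fix $c$ and loads $(a_k)$ with $0<a<c$. For $0<\eta<1$, let batches of size $k$ arrive at rate $a_k\eta^k/k$. Let the $k$ jobs of such a batch have the same service time, exponential with mean $\eta^{-k}$. Let $f\geq0$ be non-decreasing and convex.

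A) As $\eta\downarrow0$, $\E f(Q)\to\E f(Z^{(0)})$. Moreover, for every $w$ with $a_w>0$,
$$
\frac{\E(\Omega\mid B=w)}{\E(D\mid B=w)}\longrightarrow\E\phi\bigl(w+Z^{(w)}\bigr).
$$

B) If a single size $b$ carries all the load and $n=b\one_{[0,D)}$, then for any $\eta$, $\E f(\Omega_n/D)\to\E f(\phi(b+Z^{(b)}))$ as $D\downarrow0$.
\end{theorem}

\noindent
The proof is given in Appendix \ref{AppSharp}. Part B shows that (\ref{introA}) cannot be improved. When several widths carry load, we claim only that the mean of (\ref{main}) is attained in the limit, and not its whole distribution. Note also that the extremal batches have equal jobs. We do not determine the worst case within the smaller class of independent service times.

\begin{theorem}
\label{ThLower}
Assume (\ref{stab}). Then $N_{c,a}\icx Q$ and, for every profile $n$ with span $D$,
$$
\E(\Omega_n)\geq D\Bigl(1+\frac{\mathsf{C}(c,a)}{c-a}\Bigr).
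$$
\end{theorem}

\noindent
The proof is given in Appendix \ref{AppLower}. When every batch, including the tagged one, is a single job, Theorem \ref{ThLower} and Corollary \ref{CorErlang} give the same bounds. Together they return the classical insensitivity of the $M/G/c$ PS queue \cite{COH79}.

\section{Appendix}

\subsection{Proof of Lemma \ref{LemTime}}
\label{AppTime}
\textbf{A)} We have $\phi(w+z)\leq1+(w+z)/c$. The arrivals of the $w$-process started from $g$ are therefore contained in those of a branching process with immigration. Immigrants arrive at rate $\lambda(1+(w+g(t))/c)$, and an individual with profile $n$ gives birth at rate $\lambda n(s)/c$ at age $s$. The mean number of children is $\varrho<1$. Each family is thus finite, and there is no explosion.

The mean total work of a family is $\E(X)/(1-\varrho)$. Its duration does not exceed its total work, since a profile is at least $1$ on its support. For $w=0$ and $g=0$, it follows that for all $t$
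$$
\PP_0(g_t=0)\geq e^{-a/(1-\varrho)},\qquad P_t\phi(0)\leq\frac1{1-\varrho}.
$$

The $0$-process regenerates on entering the empty state, where it stays for an exponential time. By the first bound and the renewal theorem, its cycles have finite mean. Its law therefore converges in total variation to a stationary law $\mu$ \cite[Ch.~VI]{ASM03}. The second bound and Fatou's lemma give $\mu(\phi)<\infty$.

Consider next the difference $p_t$ between the processes started from $g$ and from $0$. It receives batches at rate at most $\lambda p_t(0)/c$. It is thus dominated by the sum of $\theta_tg$ and finitely many finite families, and it eventually vanishes. This gives convergence from any initial state.

Finally, let $F\geq0$ be non-decreasing. By monotonicity, $P_tF(0)$ is non-decreasing in $t$ and at most $\mu(P_tF)=\mu(F)$. Fatou's lemma identifies the limit.

\textbf{B)} An interval $\dd t$ of virtual time lasts $\phi(g_t)\,\dd t$ in real time. Real cycles therefore have finite mean, and (\ref{Palm}) follows from the cycle formula for regenerative processes.

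\textbf{C)} As arrivals are Poisson, the tagged batch finds the state $G$. It leaves at virtual time $D$, so that
$$
\Omega_n=\int_0^D\phi\bigl(n(t)+g'_t(0)\bigr)\,\dd t,
$$
where $g'_t$ is the state of the other batches. This process starts from $G$ and has rate $\phi(n(t)+g'_t(0))$. Since $1\leq n(t)\leq w$ for $t<D$, monotonicity gives (\ref{Sojourn}). $\blacksquare$

\subsection{Proof of Lemma \ref{LemDuh}}
\label{AppDuh}
\textbf{A)} Put $y=1+w+\|g\|$. After $j$ jumps, the norm of the state is at most $y+Lj$ and the total jump rate is at most $\lambda L(y+j)$. So $\nu_t$ is dominated by a linear birth process, whose $i$-th factorial moment is
$$
y(y+1)\cdots(y+i-1)\,(e^{\lambda Lt}-1)^i .
$$
This gives the first two bounds. For the third, note that
$$
(y+L\nu)^r\one_{\{\nu\geq2\}}\leq C(y^r+\nu^r)\,\nu(\nu-1),
$$
and that the right-hand side involves only factorial powers of $\nu$ of order at least $2$.

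\textbf{B)} Conditioning on the first jump gives
\begin{align*}
P^w_TF(g)={}&e^{-\lambda\int_0^T\psi(g(s))\dd s}F(\theta_Tg)\\
&+\int_0^T\psi(g(t))\,e^{-\lambda\int_0^t\psi(g(s))\dd s}\int P^w_{T-t}F(\theta_tg+n)\,\Lambda(\dd n)\,\dd t.
\end{align*}
Apply this with $(\theta_tg,T-t)$ in place of $(g,T)$. It shows that $t\mapsto P^w_{T-t}F(\theta_tg)$ is absolutely continuous, with derivative $-\psi(g(t))\,\A P^w_{T-t}F(\theta_tg)$.

Hence $t\mapsto P^w_{T-t}F(x_t)$ has derivative $-\psi(x_t)\A P^w_{T-t}F(x_t)$ between jumps. Its jumps are compensated by $\beta_t\,\A P^w_{T-t}F(x_t)\,\dd t$. The domination of part A also applies to $(x_t)$, so all terms are integrable. Taking expectations gives (\ref{Duh}). $\blacksquare$

\subsection{Proof of Theorem \ref{ThSharp}}
\label{AppSharp}
\textbf{A)} Let $N_k$ now be the number of batches of size $k$ in the system, and let $z=\sum_kkN_k$. Formula (\ref{Palm}) also applies to functions of these numbers, with the same proof. Write $\mu_\eta$ for their stationary law in virtual time, and $\mu_{\eta,L}$ for that of the $L$-truncated system.

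For the truncated system and $F\in\CC$, monotonicity and (\ref{super}) give $P_TF(0)\leq\E F(\Gamma^*)$. Hence
$$
\mu_{\eta,L}(z^2)\leq\E\bigl[(Z^*_L)^2\bigr],\qquad P_T\phi(0)\leq\phi_L(0).
$$
Letting $L\to\infty$ and then $T\to\infty$ in the second bound, we obtain
\begin{equation}
\mu_\eta(\phi)\leq\phi_\infty:=\lim_{L\to\infty}\phi_L(0)\leq\frac c{c-a}.
\label{phiinf}
\end{equation}

Fix $L$. In virtual time, the truncated system is a Markov chain in which $N_k$ increases at rate $\eta^k(a_k/k)\phi(z)$ and decreases at rate $\eta^kN_k$. By the second moment bound, the laws $\mu_{\eta,L}$ are tight and $z$ is uniformly integrable under them. Let $\bar\mu$ be a limit point as $\eta\downarrow0$.

Write $\NN_{>k}=(N_{k+1},\dots,N_L)$. Equate the stationary flows into and out of the set $\{N_k>j,\ \NN_{>k}=\mathbf{j}\}$. Only levels $i\geq k$ contribute, and those with $i>k$ contribute $O(\eta^{k+1})$. Dividing by $\eta^k$ and passing to the limit gives
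$$
(j+1)\,\bar\mu\bigl(N_k=j+1,\ \NN_{>k}=\mathbf{j}\bigr)=\frac{a_k}k\,\bar\mu\bigl(\phi(z)\,;\,N_k=j,\ \NN_{>k}=\mathbf{j}\bigr).
$$

Suppose that, under $\bar\mu$, the levels below $k$ are conditionally distributed as in (\ref{cascade}) with zero offsets. By (\ref{tower}), we may then replace $\phi(z)$ above by $\phi_{k-1}(z_{k+1}+kj)$. Comparison with (\ref{id1}) shows that $N_k$ has conditional law $\pi_k(z_{k+1};\cdot)$. By induction on $k$, $\bar\mu$ is the law of $\NN^*_L$.

Let $\chi\geq0$ be non-decreasing. By monotonicity, $\mu_\eta(\phi\chi)\geq\mu_{\eta,L}(\phi\chi)$. Fatou's lemma, (\ref{bias}) and (\ref{phiinf}) then give
$$
\liminf_{\eta\downarrow0}\frac{\mu_\eta(\phi\chi)}{\mu_\eta(\phi)}\geq\frac{\phi_L(0)}{\phi_\infty}\,\E\chi\bigl(\NN^{(0)}_L\bigr).
$$
As $L\to\infty$, the right-hand side tends to $\E\chi(\NN^{(0)})$. Taking $\chi=f(z)$ and using Theorem \ref{ThUpper} for the opposite inequality proves the first limit.

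Now take $\chi=N_w$. By Little's law, the real-time mean of $N_w$ is
$$
\frac{a_w}{w}\cdot\frac{\E(\Omega\mid B=w)}{\E(D\mid B=w)} .
$$
For $L\geq w$, the cascades $\NN^{(0)}_L$ and $\NN^{(w)}_L$ have the same offsets at all levels $k\geq w$. By (\ref{id1}) and (\ref{tower}), their common level $N_w$ therefore satisfies
$$
\E(N_w)=\frac{a_w}w\,\E\phi_{w-1}(w+z_w)=\frac{a_w}w\,\E\phi\bigl(w+Z^{(w)}_L\bigr).
$$
This gives the lower bound for the second limit. The upper bound is again Theorem \ref{ThUpper}.

\textbf{B)} In real time, the number of batches is a birth and death process with rates $a\eta^b/b$ and $\eta^b\min(j,c/b)$. So $Q$ is distributed as $bN_{c/b,a/b}$, that is, as $Z^{(b)}$. As $D\downarrow0$, $\Omega_n/D\to\phi(b+Q)$ almost surely. Fatou's lemma and Theorem \ref{ThUpper} complete the proof. $\blacksquare$

\subsection{Proof of Theorem \ref{ThLower}}
\label{AppLower}
We assume in parts A and B that $B\leq L$. Put $h=\sum_kh_k$. For $d\in\{0,1\}$, let $\psi=\phi(d+\cdot)$ and
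$$
\Gamma^-_d=\sum_{i=1}^N\one_{[0,R_i)}.
$$
Here the $R_i$ are independent with density $h/a$, and $N$ is independent of them, with law given by $(j+1)\PP(N=j+1)=a\psi(j)\PP(N=j)$. For $d=1$, $N$ is distributed as $N_{c,a}$. As in (\ref{id2}), biasing the law of $\Gamma^-_0$ by $\phi$ gives that of $\Gamma^-_1$.

\textbf{A)} We first reverse (\ref{step}). Let $F\in\CC$ and $\Gamma=\Gamma^-_d$, and let $\Gamma_i$ be $\Gamma$ without its $i$-th term. As increments of $F$ are non-decreasing,
$$
F(\Gamma)-F(\theta_\delta\Gamma)\leq\sum_iV_1(\Gamma_i;R_i).
$$
Take expectations. The definition of $N$ and the lower bound of Lemma \ref{LemRect} give, with the notation (\ref{defW}),
$$
\E\bigl[F(\Gamma)-F(\theta_\delta\Gamma)\bigr]\leq\E\Bigl[\psi(\Gamma)\int h(x)V_1(\Gamma;x)\,\dd x\Bigr]\leq\E\bigl[\psi(\Gamma)W_\delta(\Gamma)\bigr].
$$

For non-increasing $g$, the density of a single jump considered in (\ref{gain}) is at least $\psi(\theta_\delta g)\bigl(1-\lambda\delta\psi(g(0)+L)\bigr)$. All other jumps can only increase $F$. Therefore
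$$
P^d_\delta F(g)\geq F(\theta_\delta g)+\psi(\theta_\delta g)\,W_\delta(\theta_\delta g)-C|F|_r\,\delta^2(1+\|g\|)^{r+2}.
$$

Since $R_1$ has a density, the total variation distance $\omega_\delta$ between the laws of $R_1$ and $(R_1-\delta)^+$ tends to $0$ with $\delta$. Given $N$, the laws of $\Gamma$ and $\theta_\delta\Gamma$ are at distance at most $N\omega_\delta$. On both states, $\psi W_\delta$ is at most $C|F|_r\,\delta(1+N)^{r+1}$. Combining these estimates yields
\begin{equation}
\E P^d_\delta F(\Gamma^-_d)\geq\E F(\Gamma^-_d)-C|F|_r\,\delta(\delta+\omega_\delta).
\label{sub}
\end{equation}
Iterating as in Proposition \ref{PropSuper}, we obtain
\begin{equation}
\E P^d_tF(\Gamma^-_d)\geq\E F(\Gamma^-_d),\qquad t\geq0.
\label{sub2}
\end{equation}

\textbf{B)} Let $H$, $K$, $\gamma$ and $u_t$ be as in the proof of Theorem \ref{ThUpper}. For non-increasing $g$ we have $P_s\phi(g)\leq\phi(g)+L\,\E_g(\nu_s)$. Using this together with (\ref{sub}) in (\ref{recu}), and letting $\delta\to0$, gives
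\begin{equation}
\E u_T(\Gamma^-_0)\geq\E K(\Gamma^-_0)-\E\phi(\Gamma^-_0)\int_0^T\gamma_s\,\dd s.
\label{subu}
\end{equation}

To let $T\to\infty$ we need uniform integrability. For this purpose only, assign the width $L$ to every batch, and consider the state (\ref{defGamma}) with constant offsets $d_k=Lc$. Its number of terms has consecutive ratios $\varrho(c+j)/(j+1)\geq a\phi(j)/(j+1)$. This state is thus stochastically larger than $\Gamma^-_0$. By monotonicity and (\ref{super}), every moment of $g_T(0)$ is bounded in $T$ for the $0$-process started from $\Gamma^-_0$ or from $0$. Along these processes $\|g_T\|\leq Lg_T(0)$.

By Lemma \ref{LemTime}.A, the means of $K(g_T)$ and $\phi(g_T)$ therefore converge to $\mu(K)$ and $\mu(\phi)$. The function $\gamma\geq0$ is integrable by (\ref{intgamma}). Hence, by (\ref{defu}), both $\E u_T(\Gamma^-_0)$ and $u_T(0)$ converge to
$$
\mu(K)-\mu(\phi)\int_0^\infty\gamma_s\,\dd s .
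$$
This limit is zero, because $u_T(0)=0$. Now (\ref{subu}) gives $\mu(K)/\mu(\phi)\geq\E K(\Gamma^-_0)/\E\phi(\Gamma^-_0)$, that is,
$$
\E H(G)\geq\E H(\Gamma^-_1),\qquad H\in\CC.
$$

The choice $H(g)=(g(0)-s)^+$ gives $N_{c,a}\icx Q$. Next take $H=P^1_tF$ with $F(g)=\phi(1+g(0))$. By (\ref{sub2}),
$$
\E P^1_tF(G)\geq\E\phi(1+N_{c,a})=1+\frac{\mathsf{C}(c,a)}{c-a}.
$$
The bound on $\E(\Omega_n)$ follows from (\ref{Sojourn}).

\textbf{C)} For arbitrary widths, let $\mu_L$ and $H_L$ refer to the $L$-truncated system, for either of the two choices of $H$. By monotonicity, $\mu(\phi H)\geq\mu_L(\phi H_L)$ and $\mu_L(\phi)\leq\mu(\phi)$.

Moreover, $\mu_L(\phi)$ is at least the truncated value of $P_T\phi(0)$. Letting $L\to\infty$ and then $T\to\infty$ shows that $\mu_L(\phi)\to\mu(\phi)$. The bounds of part B hold for the truncated system with the load $\bar a_L$, and they are continuous in the load. Letting $L\to\infty$ in (\ref{Palm}) completes the proof. $\blacksquare$

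\begin{thebibliography}{99}

\bibitem{AAB07} S. Aalto, U. Ayesta, S. Borst, V. Misra, R. N\'u\~nez-Queija, \emph{Beyond processor sharing}, ACM SIGMETRICS Performance Evaluation Review 34(4), 36--43, 2007.

\bibitem{ASM03} S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed., Springer, 2003.

\bibitem{AAB05} K. Avrachenkov, U. Ayesta, P. Brown, \emph{Batch arrival processor-sharing with application to multi-level processor-sharing scheduling}, Queueing Systems 50, 459--480, 2005.

\bibitem{BP04} T. Bonald, A. Prouti\`ere, \emph{On stochastic bounds for monotonic processor sharing networks}, Queueing Systems 47, 81--106, 2004.

\bibitem{BR12} T. Bonald, J. Roberts, \emph{Internet and the Erlang formula}, ACM SIGCOMM Computer Communication Review 42(1), 2012.

\bibitem{BB10} A. Brandt, M. Brandt, \emph{Insensitive bounds for the moments of the sojourn times in $M/GI$ systems under state-dependent processor sharing}, Advances in Applied Probability 42, 246--267, 2010.

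\bibitem{BM96} P. Br\'emaud, L. Massouli\'e, \emph{Stability of nonlinear Hawkes processes}, Annals of Probability 24, 1563--1588, 1996.

\bibitem{CBB06} S.-K. Cheung, H. van den Berg, R. Boucherie, \emph{Insensitive bounds for the moments of the sojourn time distribution in the $M/G/1$ processor-sharing queue}, Queueing Systems 53, 7--18, 2006.

\bibitem{COH79} J.W. Cohen, \emph{The multiple phase service network with generalized processor sharing}, Acta Informatica 12, 245--284, 1979.

\bibitem{GRA69} R.L. Graham, \emph{Bounds on multiprocessing timing anomalies}, SIAM Journal on Applied Mathematics 17, 416--429, 1969.

\bibitem{GRI92} S. Grishechkin, \emph{On a relationship between processor-sharing queues and Crump--Mode--Jagers branching processes}, Advances in Applied Probability 24, 653--698, 1992.

\bibitem{GQSN20} F. Guillemin, V.K. Quintuna Rodriguez, A. Simonian, R. Nasri, \emph{Sojourn time in a $M^{[X]}/M/1$ Processor Sharing queue with batch arrivals (II)}, arXiv:2006.02198, 2020.

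\bibitem{GSNQ21} F. Guillemin, A. Simonian, R. Nasri, V. Quintuna Rodriguez, \emph{Asymptotic analysis of the sojourn time of a batch in an $M^{[X]}/M/1$ Processor Sharing queue}, arXiv:2104.09273, 2021.

\bibitem{KNB05} G. van Kessel, R. N\'u\~nez-Queija, S. Borst, \emph{Differentiated bandwidth sharing with disparate flow sizes}, Proceedings of IEEE INFOCOM, 2005.

\bibitem{KMR71} L. Kleinrock, R.R. Muntz, E. Rodemich, \emph{The processor-sharing queueing model for time-shared systems with bulk arrivals}, Networks 1, 1--13, 1971.

\bibitem{MS93} L.E. Meester, J.G. Shanthikumar, \emph{Regularity of stochastic processes: a theory based on directional convexity}, Probability in the Engineering and Informational Sciences 7, 343--360, 1993.

\bibitem{TRS90} D. Towsley, C.G. Rommel, J.A. Stankovic, \emph{Analysis of fork-join program response times on multiprocessors}, IEEE Transactions on Parallel and Distributed Systems 1, 286--303, 1990.

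\end{thebibliography}

\end{document}
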